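# Balanced superquadratic edge turnover makes fixed-size multigraphs scale-free, with an exponent set by the condensate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of fixed size whose nodes gain and lose edges preferentially are believed to become scale-free when gain and loss balance. We study this question in the model of Johnson, Marro and Torres, with multiple edges allowed and linear global feedback, when a node of degree $k$ sprouts and prunes edges at rates proportional to the same power $k^\alpha$. For $\alpha>2$ and every mean degree, we prove that every thermodynamic limit of the continuous-time stationary state has a condensate: a part $\mu\in(0,\alpha-2]$ of the mean degree is carried by a vanishing fraction of the nodes. The other nodes have a degree tail $k^{1-\gamma+o(1)}$ with $\gamma=\alpha-\mu$, strictly below the exponent $\alpha$ given by the master equation. For $1<\alpha<2$ there is neither a condensate nor a power law. If time is counted in update steps, the same dichotomy holds with polynomial bounds on the tail, and the formula for $\gamma$ is proved whenever $\mu<\alpha-2$.

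## 1. Introduction

The standard explanation of scale-free degree distributions, due to Barabási and Albert [1], needs a network that keeps growing. Many networks, nervous systems among them, instead keep their nodes and renew their edges. Johnson, Marro and Torres [2] proposed a general model of this situation, in which a node of degree $k$ gains an edge with probability $\pi(k)$ and loses one with probability $\sigma(k)$, while global factors regulate the density. From a master equation and simulations they argued that scale-free networks appear at the critical point where gain and loss balance. For superlinear power laws this means $\pi=\sigma\propto k^\alpha$, as happens if one measure of a neuron's activity drives both sprouting and pruning.

Existing treatments of this balance replace the network by independent degree processes. A diffusion approximation for a related rewiring rule gives the exponents $\alpha$ and $\alpha-1$ [3]. Yao *et al.* [4] obtain the exponent $\alpha$ in a model with a matching queue designed to decouple the degrees. In equilibrium networks and zero-range processes [5, 6], a power law appears only at or above a critical density, and its exponent is written into the rates. Angel *et al.* [7] make such a system select its critical density by means of size-dependent rates. Other non-growing models have been studied by simulation or mean-field theory [8, 9], while the rigorous results closest to this setting concern linear rules [10, 11].

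Here we analyse the interacting network itself, with multiple edges allowed. When $\alpha>2$ it forms hubs at every density, and at any instant a typical node holds on average $\mu>0$ short-lived edges from them. These edges stimulate the node to sprout, but are almost always removed by the hub. The number $l$ of edges that the node itself has made therefore has diffusivity $l^\alpha$ and drift $\mu l^{\alpha-1}$, which suggests a distribution $l^{\mu-\alpha}$. We prove that this exponent is correct for the tail of the continuous-time stationary state.

The threshold $\alpha=2$ is familiar from exchange-driven growth, where Ben-Naim and Krapivsky found instantaneous and complete gelation above it [12]. Here the gel instead sustains a stationary power law. A condensate is also known to change the exponent of a growing network with one planted strong node, although there it steepens the tail [13].

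After stating the results, we show how to resample one end of an edge while keeping the rest of the history fixed. This takes the place of a mean-field assumption. We then derive matching upper and lower bounds on the tail, and show that the condensate cannot vanish.

## 2. Basic considerations

Fix $\alpha>1$ and $\kappa>0$. Consider loopless multigraphs with $N$ nodes and $M$ edges, where $1\le M\le M^*=\lfloor\kappa N\rfloor$. Put $d=2M/M^*$ and $u=2-d$, except that $d=0$ and $u=2$ when $M=1$. A node $i$ of degree $k_i$ can *act* in two ways:

- it *sprouts* at rate $uk_i^\alpha$, adding an edge to a uniformly chosen other node;
- it *prunes* at rate $dk_i^\alpha$, deleting a uniformly chosen incident edge.

Let $\nu_N$ be any stationary law of this process.

Observed step by step, the process picks node $i$ with probability $k_i^\alpha/S$, where $S=\sum_jk_j^\alpha$, and prunes with probability $d/2$. This is the model of [2] with $\pi=\sigma\propto k^\alpha$, its linear global probabilities and $\kappa_{\max}=2\kappa$. The stationary laws of the step chain are $\tilde\nu_N=S\nu_N/\nu_N(S)$.

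A *thermodynamic limit* $p$ is a subsequential limit in law of the empirical degree distribution. Such limits exist because the mean degree is bounded, and they are allowed to be random. Define the tail and the *condensate mass* by
$$P(k)=\sum_{j\ge k}p(j),\qquad \mu=\kappa-\sum_k kp(k).$$

**Theorem 1.** *Let $\alpha>2$ and $\kappa>0$. In every thermodynamic limit under $\nu_N$, almost surely $0<\mu\le\alpha-2$ and*
$$P(k)=k^{1-\gamma+o(1)}\quad(k\to\infty),\qquad \gamma=\alpha-\mu. \tag{1}$$

**Theorem 2.** *Let $\alpha>2$ and $\kappa>0$. In every thermodynamic limit under $\tilde\nu_N$, almost surely $\mu>0$ and $ck^{-C}\le P(k)\le\kappa/k$ for all $k\ge1$, with constants $c,C>0$. Moreover, (1) holds almost surely on the event $\mu<\alpha-2$. This event has probability one if $\kappa\le2(\alpha-2)$.*

**Theorem 3.** *Let $1<\alpha<2$ and $\kappa>0$. In every thermodynamic limit under $\nu_N$ or $\tilde\nu_N$, almost surely $\mu=0$ and all moments of $p$ are finite.*

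For comparison, the stationary master equation of [2] reads
$$\frac{p(k+1)}{p(k)}=\frac{k^\alpha+S/N}{(k+1)^\alpha+(k+1)S/(\kappa N)}.$$
For $\alpha>2$ and any finite value of $S/N$ it gives the exponent $\alpha$.

Some conventions will be used throughout. The node that sprouted an edge is its *source*, and the other end is its *target*. Recording this does not alter the dynamics, and $\nu_N$ lifts to a stationary law on oriented graphs. We write $k_i=o_i+n_i$ for the out-degree plus the in-degree, and $\langle f;U\rangle=N^{-1}\sum_{i\in U}f_i$, omitting $U$ when it is the set of all nodes. Constants may depend on $\alpha$, $\kappa$ and their subscripts. All other parameters are fixed before $N\to\infty$.

Let $\mathbb P$ be the law of the stationary process, indexed by $t\in\mathbb R$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-r})$ for every $r$. Since $1\le S\le CN^\alpha$, this notion is the same under $\tilde{\mathbb P}\propto S(0)\mathbb P$, for which the network at time $0$ has law $\tilde\nu_N$. In the step chain, $M$ is an Ehrenfest urn reflected at $1$. Hence, w.o.p., $M=\kappa N/2+O(N^{2/3})$ and $u,d=1+o(1)$.

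All our rates and observables are polynomially bounded in $N$. A property of the network that holds w.o.p. at one time therefore holds w.o.p. throughout a bounded interval. Likewise, a bound that holds w.o.p. passes, up to $o(1)$, to conditional expectations. Averages of order $N$ independent copies of a variable with all moments finite are w.o.p. within $o(1)$ of their mean.

We use two standard facts about jump processes. First, the intensity in a smaller filtration, to which the process is adapted, is the conditional expectation of the original intensity [14]. Second, counting processes with continuous compensators and no common jumps can be represented as independent unit Poisson processes run at their compensators [15].

Also, if an increasing jump process $X$ has jumps at most $N^{-1/2}$ and continuous compensator $\hat X$, then w.o.p.
$$|X_t-\hat X_t|\le N^{-1/5}(1+\hat X_t)\quad\text{for all }t. \tag{2}$$
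Indeed, $\exp[\pm N^{3/10}(X-\hat X)-N^{1/10}\hat X]$ is a supermartingale. Node averages thus follow their conditional drifts, up to $o(1)$ and up to factors $1+o(1)$ on gains and losses.

Write $\nabla^+\psi(l)=\psi(l+1)-\psi(l)$, $\nabla^-\psi(l)=\psi(l)-\psi(l-1)$ and $\Delta=\nabla^+-\nabla^-$. Up to such factors, the drift of $\langle\psi(o)\rangle$ is
$$\big\langle k^{\alpha-1}(o\,\Delta\psi+n\nabla^+\psi)\big\rangle-\langle D\,\nabla^-\psi\rangle,\qquad D_i=\sum_{\text{edges }i\to j}k_j^{\alpha-1}. \tag{3}$$

## 3. Incoming edges

The hubs may evolve arbitrarily fast as $N\to\infty$, so we do not try to follow them. We use instead a space-time version of the switching method for random graphs [16].

Fix a starting time $t_0$. Call an edge *open* at time $t$ if it was born after $t_0$ and is still present. Let $\mathcal G_t$ record the network at $t_0$ and everything that happens in $(t_0,t]$, except the targets of the open edges. This is a filtration, and out-degrees and times of actions are adapted to it. For an open edge $e$ born at time $t_e$, let $k_j^e$ be the degree of $j$ with the target end of $e$ not counted.

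**Lemma 1.** *Given $\mathcal G_t$ and the targets of all other open edges, the target of $e$ is $j$ (any node other than its source) with probability proportional to*
$$Z_e(j)=\exp\Big(-2\int_{t_e}^t\big[(k_j^e+1)^\alpha-(k_j^e)^\alpha\big]\,\mathrm ds\Big)\prod\Big(1+\frac1{k_j^e}\Big)^{\alpha'}.$$
*The product is over the actions of $j$ in $(t_e,t]$, with degrees taken just before the action. Here $\alpha'=\alpha$ for sprouting and $\alpha'=\alpha-1$ for pruning. If $Z_e(j)=\infty$, the target is $j$.*

*Proof.* The density of a history is the product of $uk^\alpha/(N-1)$ over sprouting events, $dk^{\alpha-1}$ over pruning events, and $\exp(-2\int S)$. The target of $e$ affects neither $u$ nor $d$, and $Z_e(j)$ collects the factors that it does affect. ∎

We first bound the normalization from below. Put $\eta=1/(\alpha+1)$. For a window $(t-\tau,t]$, let $Q$ be the set of nodes that have degree at most $\tau^{-\eta}$ at its start and do not act during it. Put
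$$I_j=\exp\Big(-2\int_{t-\tau}^t\big[(k_j+1)^\alpha-k_j^\alpha\big]\,\mathrm ds\Big).$$
If $e$ is born in the window and $j$ does not act in it, then $I_j\le Z_e(j)\le1$.

**Lemma 2.** *There is $\delta\in(0,1)$ such that, for each $\tau\le\delta$, w.o.p.*
$$\langle I;Q\rangle\ge1-C\tau^\eta\ge2/3.$$

*Proof.* Take the window to be $(0,\tau]$, with $t_0=0$. Define $Q_s$ and $I_j(s)$ using $(0,s]$ and the same threshold $\tau^{-\eta}$. The process $X_s=(|Q_0|-|Q_s|)/N$ has compensator $\int_0^s\langle2k^\alpha;Q_{s'}\rangle\,\mathrm ds'$. Use (2), Markov's inequality for $Q_0$, and $(k+1)^\alpha-k^\alpha\le1+2^\alpha k^\alpha$. These give, w.o.p.,
$$\langle I(s);Q_s\rangle\ge1-2\kappa\tau^\eta-2\tau-(1+2^\alpha)X_s-o(1). \tag{4}$$
For small $\delta$, this exceeds $2/3$ as long as $(1+2^\alpha)X_s\le1/10$.

While this condition holds, Lemma 1 gives each open edge conditional probability at most $2/N$ of pointing to a given $j\in Q_s$. Let $m_j$ count the open edges that do. Summing over the at most $\kappa N$ edges,
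$$\mathbb E[m_j^r\mid\mathcal G_s]\le2\kappa\,\mathbb E[(1+m_j)^{r-1}\mid\mathcal G_s]+o(1).$$
By induction, all these moments are bounded. Since $k_j\le\tau^{-\eta}+m_j$, the $\mathcal G$-drift of $X$ is at most $C\tau^{-\alpha\eta}$. Thus $X_s\le C\tau^\eta$ up to the first failure of the condition. For small $\delta$ it therefore never fails, and (4) gives the claim. ∎

Next, one additional edge makes little difference to the history of a node of large degree.

**Lemma 3.** *Fix $t$. There are independent, identically distributed variables $B_j\ge2$, whose law does not depend on $N$ and has all moments finite, such that the following holds w.o.p. Let $e$ be an open edge of age at most $1$ with target $j$. If $k_j\ge R\ge B_j$ throughout the life of $e$, then $Z_e(j)\le\exp(CR^{-1/2})$.*

*Proof.* Choose $\theta>0$ with $(2\alpha-1)(1+\theta)^{\alpha+2}<2\alpha$. Divide the degrees into blocks $[\ell,(1+\theta)\ell)$, where $\ell$ runs over the powers of $1+\theta$. Represent the actions in $(t-1,t]$ by independent unit Poisson processes, one for each node, block and type of action. Each is run for a time at most $C\ell^\alpha$.

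Except with probability $C\ell^{2\alpha}e^{-c\sqrt\ell}$, every subinterval of $[0,C\ell^\alpha]$ of length $s$ contains at most $(1+\theta)s+\sqrt\ell$ points. Let $B_j$ be the maximum of a large constant and twice the largest $\ell$ for which this fails at $j$.

If $j$ spends time $s$ in block $\ell$ during the life of $e$, that block contributes to $\log Z_e(j)$ at most
$$\frac{2\alpha-1}{\ell-1}\Big[(1+\theta)^{\alpha+2}\ell^\alpha s+\sqrt\ell\Big]-2\alpha(\ell-1)^{\alpha-1}s\le C\ell^{-1/2}.$$
Now sum over the blocks that meet $[R,\infty)$. ∎

Old edges are handled directly. Give each end of each edge present at time $t-\tau$ an independent unit exponential variable $E$. That end deletes the edge when the integral of its rate $dk^{\alpha-1}$ reaches $E$. If the edge survives until time $t$ and that end has degree at least $R$ throughout, then
$$E\ge\tau R^{\alpha-1}/2. \tag{5}$$
In particular, let $k_j^{\rm old}$ count the edges at $j$ that are older than $\tau$ at time $t$. Taking $R=k_j^{\rm old}$ shows that, w.o.p.,
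$$\langle(k^{\rm old})^r\rangle\le C_{r,\tau}. \tag{6}$$

**Lemma 4.** *For every $r\ge2$, w.o.p. $\langle n^r\rangle\le C_r$.*

*Proof.* Take $\tau=\delta$ and $t_0=t-\delta$. Order the incoming edges of $j$ by age. All but the $B_j+k_j^{\rm old}$ oldest are open, and the older ones keep $k_j\ge B_j$ throughout their lives. By Lemma 3 they have $Z_e(j)\le C$. Hence
$$n_j^r\le2^r(B_j+k_j^{\rm old})^r+2n_j^{r-1}\,\#\{e\text{ open with target }j:\ Z_e(j)\le C\}.$$
By Lemmas 1 and 2, each edge belongs to the last set with conditional probability at most $C/N$.

Put $V=\langle n^r\rangle$ and $\phi(v)=\mathbb E[V;V\ge v]$. While $V\le2v_0$, changing one target raises $V$ by at most $s=C_{r,v_0}N^{-1/r}$. For $v_0+s\le v\le2v_0$ we obtain, up to terms smaller than any power of $N$,
$$\phi(v)\le C_r\,\mathbb E\big[1+\langle(n+1)^{r-1}\rangle;\ V\ge v-s\big]\le\tfrac12\phi(v-s).$$
The last step holds for large $v_0$, because $\langle n^{r-1}\rangle\le V^{1-1/r}$. Iterating $\lfloor v_0/s\rfloor$ times shows that $V<2v_0$ w.o.p. ∎

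## 4. The thermodynamic limit

Let $\rho_t$ be the empirical out-degree distribution, and set
$$T_t(l)=\sum_{j\ge l}\rho_t(j),\qquad \mu_L(t)=\frac\kappa2-\sum_{1\le l\le L}T_t(l).$$
For integer $L$ and finite $N$ we have $\mu_L=\langle(o-L)_+\rangle+o(1)$.

During a window of length $\tau$, the out-degree of a node in $Q$ can change only if one of its initial edges has its target outside $Q$. By Lemmas 2 and 4 and the Cauchy–Schwarz inequality, w.o.p. at most $C\tau^{\eta/2}N$ nodes act or change their out-degree in the window.

It follows that, under $\mathbb P$ or $\tilde{\mathbb P}$, any subsequence has a further one along which $(\rho_t)_{t\le0}$ converges in law, locally uniformly, to a continuous path. We take this convergence jointly with that of the empirical distribution of $(o,n)$ at time $0$, and keep the same notation for the limit. Under $\mathbb P$ the limiting path is stationary.

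In the limit, the continuous functions $\mu_L(t)$ decrease to a function $\mu(t)\ge0$, and $\mu_L-\mu=\sum_{l>L}T(l)$. By Lemma 4 and $\langle n\rangle=M/N$,
$$\mu=\mu(0),\qquad T_0(k)\le P(k)\le T_0(k/2)+C_rk^{-r}. \tag{7}$$
It is therefore enough to study out-degrees.

The condensate consists of the edges of vanishing age. Let $NY_\tau$ be the number of edges younger than $\tau$. Their sources lie outside $Q$. On the other hand, node $j$ is the source of at least $(o_j-L)_+-(k_j^{\rm old}-L)_+$ of them. By Lemma 2 and (6), w.o.p.
$$\mu_L-C_\tau/L\le Y_\tau\le\mu_L+CL\tau^\eta. \tag{8}$$

Below, inequalities are proved w.o.p. for fixed parameters and then passed to the limit. By using rational parameters and continuity, the resulting bounds on $T_t$ hold almost surely at all times simultaneously. Differential inequalities are meant in integrated form.

## 5. Upper bound on the tail

In this section and the next, $\alpha>2$. For a level $K$ and $t\le0$, put
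$$q=\alpha-2,\qquad \lambda=\lambda_t=(K^{-q}+q^2|t|)^{-1/q},\qquad \mathrm d\log\lambda=q\lambda^q\,\mathrm dt.$$
Heuristically, $\lambda_t$ is the out-degree at time $t$ of a node that is at level $K$ at time $0$.

**Lemma 5.** *Let $t\ge t_0+1$. For each $l\ge1$ and $r$, w.o.p.*
$$\mathbb E\big[\langle n;o=l\rangle\,\big|\,\mathcal G_t\big]\le\big(\mu_{l^{\eta/4}}+Cl^{-\eta/4}\big)\rho_t(l)+C_rl^{-r}.$$

*Proof.* We may take $l$ large. Use the window of length $\tau=l^{5/4-\alpha}\le l^{-3/4}$. Among the nodes with $o_j(t)=l$ we discard four classes, each of which has density $O(l^{-r})$ for every $r$.

1. Nodes with $B_j>l/2$ or $n_j(t)>l^{1/4}$. These are covered by Lemmas 3 and 4.

2. Nodes that act in the window while $o_j\le l$ and $n_j>l^{1/4}$. By Lemma 4, the total rate of such actions is $O(Nl^{-r})$.

3. Remaining nodes that have $o_j\le l/2$ at some time in the window. Consider the actions made while $l/4\le o_j\le l$ and $n_j\le l^{1/4}$. Their number is dominated by a Poisson variable of mean $Cl^{5/4}$. Each lowers $o_j$ with probability $do_j/(2k_j)\ge\frac12-Cl^{-3/4}$, and otherwise raises it by at most one. Actions of other nodes can only lower $o_j$. A random walk with this bias must therefore rise by $l/2$ somewhere within $O(l^{5/4})$ steps, which has probability $O(e^{-cl^{3/4}})$. The dominating walks and Poisson variables can be taken independent for different nodes.

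4. Remaining nodes with an edge older than $\tau$. By (5), this requires $E\ge cl^{1/4}$.

By Lemma 4 and Cauchy–Schwarz, the discarded nodes contribute $O(l^{-r})$. At any other node $j$, every incoming edge is younger than $\tau$ and has $Z_e(j)\le1+Cl^{-1/2}$. By Lemmas 1 and 2, these nodes contribute at most
$$(1+Cl^{-1/2}+C\tau^\eta)\,Y_\tau\,\rho_t(l).$$
Apply (8) with $L=\lfloor l^{\eta/4}\rfloor$. ∎

**Proposition 1.** *Almost surely, the limiting path has the following property. If $\mu_L\le m$ on $[t_1-h,t_1]$, with $h>0$, then for all $\epsilon>0$ and $K\ge1$,*
$$T_{t_1}(K)\le C_{L,h,m,\epsilon}\,K^{1-\alpha+m+\epsilon}.$$

*Proof.* Shift $t_1$ to $0$. Put $\psi_t(l)=e^{-v}$ with $v=(\lambda_t/l)^q$, and $\psi_t(0)=0$. This choice comes from the Laplace transform of a squared Bessel process. Differentiation gives
$$\partial_t\psi+l^\alpha\psi''+ml^{\alpha-1}\psi'=-q\lambda^q(\alpha-1-m)\psi. \tag{9}$$

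To deal with only finitely many levels, multiply $\nabla^+\psi(l)$ by $\chi(l/J)$, where $\chi$ is nonincreasing, compactly supported and equal to $1$ on $[0,1]$. The new second difference is at most $\chi(l/J)\Delta\psi$. In (3), drop the negative term containing $D$, condition on $\mathcal G_t$ and use Lemma 5. By Lemma 4, we may replace $k^{\alpha-1}$ by $l^{\alpha-1}(1+O(l^{-3/4}))$, with a further additive error $O(l^{-r})\psi(l+1)$. Let $N\to\infty$ and then $J\to\infty$. The coefficients of $\rho_t(l)$ are bounded uniformly in $l$, so dominated convergence removes the cutoff.

Fix a small $\theta>0$. The levels $l<\lambda^{1-\theta}$ and all the additive errors contribute less than any power of $\lambda$. For $l\ge\lambda^{1-\theta}$ and large $\lambda$ we have $\mu_{l^{\eta/4}}\le\mu_L$. At these levels the remaining errors, including those from replacing differences by derivatives, are
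$$O\big(l^{-\eta/4}(1+v)^2\big)\lambda^q\psi=o(\lambda^q)\psi\qquad(\lambda\to\infty).$$
By (9), $F=\sum_l\rho_t(l)\psi_t(l)$ therefore satisfies
$$\frac{\mathrm dF}{\mathrm d\log\lambda}\le-(\alpha-1-\mu_L(t)-\epsilon)F+\lambda^{-\alpha}$$
once $\lambda\ge C_{L,\epsilon}$. Integrate, using $F\le1$ at the start and $T_0(K)\le eF(0)$ at the end. ∎

## 6. Lower bound on the tail

Additive errors cannot be allowed here, since we do not yet know that the tail is larger than they are. We also have to control the edges that a node loses to its neighbours. Put $\bar\mu=\min(\mu,\alpha-\frac32)$, and decrease $\delta$ so that $q^2\delta\le1/2$.

**Proposition 2.** *Almost surely, the limiting path satisfies, for all $\epsilon>0$, $L\ge1$, $K\ge1$ and $t_1\le0$,*
$$T_{t_1}(K)\ge c_{\epsilon,L}\exp\Big(-\int_{-\delta}^0\big[\alpha-1-\bar\mu+\epsilon+C_\epsilon(\mu_L-\mu)\big](t_1+t)\ \mathrm d\log\lambda_t\Big).$$

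*Proof.* Take $t_1=0$, $t_0=-\delta$, $\epsilon$ small and $K$ large, so that $\lambda\ge1$. Constants may now depend on $\epsilon$.

*The test function.* We choose large constants $A$ and then $\Lambda$. For $y>0$ put
$$z=y/\lambda,\qquad v=z^{-q},\qquad \xi=(1-v/A)_+,\qquad g=\big(1+\sqrt{z/\Lambda}\big)^{-2}.$$
Define $\psi_t(y)=\Psi(z)$ by
$$\Psi(0)=0,\qquad \Psi'(z)=qz^{1-\alpha}\xi^{A-1}g=g\,(\xi^A)'.$$
Then $\Psi$ vanishes for $z\le z_0=A^{-1/q}$. For large $\Lambda$ we have $(1-\epsilon)\xi^A\le\Psi\le\xi^A$.

Let $0\le m\le\alpha-\frac32$ and $a=\alpha-1-m\ge\frac12$. Since $-zg'\le(1-g)/2$, we have $ag-zg'\le a$. For $z>z_0$, differentiation gives
$$\begin{aligned}
\frac{\partial_t\psi+y^\alpha\psi''+my^{\alpha-1}\psi'}{q\lambda^q}
&=qg\,\xi^{A-2}\frac{v(v-1)}A-\xi^{A-1}(ag-zg')\\
&\ge-a\xi^A+\xi^{A-2}\frac vA\big[qg(v-1)-a\big]\\
&\ge-(a+\epsilon)\xi^A+\xi^{A-2}/A .
\end{aligned} \tag{10}$$
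To check the last line, note that $g\ge\frac12$ for $v\ge1$ and $\Lambda\ge6$. The bracket is then at least $1$ for $v\ge1+2\alpha/q$. For smaller $v$, the term containing it is $O(1/A)$ while $\xi^A$ is bounded below, so it suffices to take $A$ large.

The function $z^\alpha\Psi'$ is nondecreasing and at most $q\Lambda\xi^{A-1}$. Hence, for integers $1\le j\le y$,
$$y^\alpha\nabla^-\psi\le C\lambda^{q+1}\xi^{A-1},\qquad \nabla^-\psi\le\Big(1+\frac Cy\Big)\nabla^+\psi,\qquad \psi(y)-\psi(y-j)\le\frac{Cj}y\,\xi^{A-1}. \tag{11}$$
For the last bound, use $\psi\le\xi^A$ when $j>y/2$ and the bound on $\Psi'$ otherwise.

*Sound edges.* Put $x_t=\Lambda^2\lambda_t$, with $\Lambda^2>\max(\delta^{-\eta},4\kappa,4\alpha)$. Give each edge $e$ born after $t_0$ an independent threshold $\Theta_e$, uniform on $[x_{t_e},2x_{t_e}]$. We mark the edge as *spoiled* in either of two ways:

- as soon as its target $j$ has $o_j\ge\Theta_e$, possibly at birth;
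- with probability $\min(1,\alpha/(o_j+1))$ at each action of its target $j$, independently, where $o_j$ is taken just before the action.

These marks do not affect the network. An open edge that is not spoiled is *sound*. Let $y_i\le o_i$ count the sound edges with source $i$. Let $\mathcal H_t$ be $\mathcal G_t$ together with the spoiling times up to $t$. We shall bound the $\mathcal H$-drift of $F=\langle\psi_t(y)\rangle$.

Spoiling depends only on the out-degree path and the action times of an edge's own target. Changing the target of a sound edge $e$ therefore leaves the likelihood of all other marks unchanged. Condition on $\mathcal H_t$ and the other targets. As in Lemma 1, the pair $(j,\Theta_e)$ then has density proportional to
$$w=Z_e(j)\ \mathbf 1\Big\{\Theta_e>\max_{[t_e,t]}o_j\Big\}\prod_{\text{actions of }j}\Big(1-\frac\alpha{o_j+1}\Big)_+,$$
relative to counting measure and the uniform law. Since $k_j^e\ge o_j$, Bernoulli's inequality gives $w\le1$. The case $Z_e(j)=\infty$ does not occur, as it forces $e$ to be spoiled. By Lemma 2, the total mass of $w$ is w.o.p. between $N/2$ and $N$.

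*Losses to neighbours.* If the target is $j$, the rate at which it deletes or spoils $e$ is at most
$$2k_j^\alpha\Big[\frac{\alpha+1}{o_j+1}+\mathbf 1\{o_j<\Theta_e\le o_j+1\}\Big].$$
Average this using the density bound $2/N$. Only nodes with $o_j<2x_{t_e}$ contribute, and for them $1/x_{t_e}\le3/(o_j+1)$. By Lemma 4, the $\mathcal H$-conditional rate for each sound edge is at most
$$H_t=C+C\langle(o+1)^{\alpha-1};\ o\le2x_t\rangle. \tag{12}$$
By the last bound in (11), these events cost node $i$ a drift of at most $CH_t\xi^{A-1}$. This remains true when several of its edges are lost at once.

*Gains from the condensate.* Take $\tau>0$ so small that $x_{t-\tau}\ge x_t/2$, and let $t\ge t_0+\tau$. Let $U$ consist of the nodes that have $o<x_{t-\tau}$ at time $t-\tau$ and do not act in $(t-\tau,t]$. An edge younger than $\tau$ with target in $U$ is sound. By Lemmas 2 and 4, there are at least $N(Y_\tau-C\tau^{\eta/2}-Cx_t^{-1/2})$ young sound edges.

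Since the total mass of $w$ is at most $N$, each of them points to a given $i\in U$ with conditional probability at least $\mathbb E[I_i\mid\mathcal H_t]/N$. Apart from a fraction $C\tau^{\eta/2}$ of all nodes, those outside $U$ have $o_i(t)\ge x_t/2$. Put $m=\min(Y_\tau,\alpha-\frac32)$. Using Lemma 2 once more, we find
$$\mathbb E[k_i-y_i\mid\mathcal H_t]\ge m-C\lambda^{-1/2}-s_i\qquad\text{whenever }y_i\le x_t/4, \tag{13}$$
where $s_i\ge0$ and $\langle s\rangle\le C\tau^{\eta/2}$.

For $y_i>x_t/4$ we have $g\le4/\Lambda$. At those nodes, omitting the term in $m$ from the left side of (10) costs at most $\epsilon\xi^A$, provided $\Lambda$ is large.

*The drift.* Consider a node with $z>z_0$. Its own actions contribute $k^{\alpha-1}b$, where
$$b=(1-\omega)k\nabla^+\psi-y\nabla^-\psi,\qquad \omega=T_t(x_t)+o(1)\le\min(\tfrac12,C/\lambda).$$
Here $\omega$ bounds the probability of spoiling at birth and absorbs the factors $1+o(1)$ from (2), $u$ and $d$.

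If $b\ge0$, we may replace $k^{\alpha-1}$ by $y^{\alpha-1}$. If $b<0$, then (11) gives $k\le y(1+C/\lambda)$ and $|b|\le C(y/\lambda)\nabla^-\psi$. In both cases,
$$k^{\alpha-1}b\ge(1-\omega)\big[y^\alpha\Delta\psi+(k-y)y^{\alpha-1}\nabla^+\psi\big]-C(\omega\lambda+\lambda^{-1})\lambda^q\xi^{A-1}. \tag{14}$$

Suppose first that $\lambda$ is large. Near $z_0$, both $\Psi$ and $\Psi''$ are convex, so $\nabla^+\psi\ge\psi'$ and $\Delta\psi\ge\psi''$. Away from $z_0$, the factor $\xi$ is bounded below, and Taylor's theorem gives errors $O(\lambda^{q-1})$ once (13) has been inserted. Removing the factor $1-\omega$ then costs $C\lambda^{q-1}\xi^{A-2}$.

Put $\zeta=\lambda^{-q}H_t+\omega\lambda+\lambda^{-1/2}$. It is bounded, because $\langle o\rangle\le\kappa$. Combine (10) with (12)–(14). Apart from the terms in $s_i$, the total conditional drift of $\psi_t(y_i)$ is at least
$$q\lambda^q\Big[-(a+2\epsilon)\xi^A+\frac{\xi^{A-2}}{2A}-C\zeta\xi^{A-1}\Big]\ \ge\ -q\lambda^q\,(a+C_0\epsilon+C\zeta)\,\psi, \tag{15}$$
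where $C_0$ depends only on $\alpha$. The last step uses Young's inequality and $\zeta^2\le C\zeta$.

For bounded $\lambda$, (11), (12) and (14) bound the drift below by $\frac12\nabla^+\psi-C\xi^{A-1}$. This is positive when $\xi$ is small and at least $-C\psi$ otherwise. The final bound in (15) thus holds for all $\lambda$, after enlarging $C$. Nodes with $z\le z_0$ can only gain.

*Integration.* Require also $A\ge4/(q^2\delta)$, so that $\psi_t(1)\ge c$ for $t\le-\delta/2$. At least $N\langle n\rangle^2/\langle n^2\rangle\ge cN$ nodes have positive degree, and each of them creates sound edges at a rate bounded below. Those with $y=0$ add at least $c-CF$ to the drift. Hence $F(-\delta/2)\ge c$, uniformly in $K$.

The jumps of $F$ are at most $C(1+\max_jn_j)/N$, so (2) applies by Lemma 4. Integrating (15) gives, w.o.p.,
$$T_0(z_0K)\ge F(0)\ge c\exp\Big(-\int_{-\delta}^0(\alpha-1-m+C_0\epsilon+C\zeta)\,\mathrm d\log\lambda\Big)-C_K\tau^{\eta/2}-o(1).$$

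Let $N\to\infty$. By (8), with an arbitrarily large level, we may replace $m$ by $\bar\mu$. Then let $\tau\to0$. In the limit $\sum_{l>2L}l\rho(l)\le2(\mu_L-\mu)$, so
$$\zeta\le C(\mu_L-\mu)+C_L\lambda^{-\min(q,1/2)}.$$
The last term has a bounded integral. Replacing $K$ by $K/z_0$ changes $\mathrm d\log\lambda$ by a measure of bounded mass, and renaming $\epsilon$ completes the proof. ∎

## 7. The phase transition

We need one more identity. Let $n_j^*$ count the incoming edges of $j$ whose source has out-degree greater than $J$. Counting edges from both ends gives
$$\langle n^*\rangle=\langle o;o>J\rangle,\qquad \langle D;o\le J\rangle=\langle(n-n^*)k^{\alpha-1}\rangle.$$
By (3) with $\psi(l)=\min(l,J)$, the drift of $\mu_J$ is
$$\langle ok^{\alpha-1};o=J\rangle-\langle n^*k^{\alpha-1};o<J\rangle+\langle(n-n^*)k^{\alpha-1};o\ge J\rangle. \tag{16}$$

*Proof of Theorems 1 and 2.* We first identify the exponent and then show that the condensate is present.

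Each $\mu_L$ is continuous. For every $m>\mu(0)$ there are therefore $L$ and $h>0$ with $\mu_L\le m$ on $[-2h,0]$. Proposition 1 gives
$$T_0(K)\le K^{1-\alpha+\mu(0)+o(1)}.$$
The integrand in Proposition 2 is bounded, so also $T_0(K)\ge cK^{-C}$. In particular $\mu(0)<\kappa/2$.

Suppose that $\mu(0)<q$, and choose $m<q$. Proposition 1 then bounds $T_t$ by a summable sequence, uniformly on $[-h,0]$. Thus $\mu_L\to\mu$ uniformly on that interval, and $\mu$ is continuous there. The two propositions now show that, for each $\epsilon>0$, there are $h',c,C>0$, depending on the path, with
$$c\,l^{1-\alpha+\mu(0)-\epsilon}\le T_t(l)\le C\,l^{1-\alpha+\mu(0)+\epsilon}\qquad(l\ge1,\ -h'\le t\le0). \tag{17}$$
With (7) and Markov's inequality, this proves Theorem 2 apart from the claim $\mu>0$.

Under $\mathbb P$ we can drop the condition $\mu(0)<q$. By stationarity and Fubini's theorem, $0$ is almost surely a left Lebesgue point of $\mu(\cdot)$. The measures $\mathrm d\log\lambda_t/\log K$ on $[-\delta,0]$ have monotone densities, have mass tending to one, and concentrate at $0$. Proposition 2 therefore gives
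$$\liminf_{K\to\infty}\frac{\log T_0(K)}{\log K}\ge1-\alpha+\bar\mu(0)-\epsilon-C_\epsilon\big(\mu_L(0)-\mu(0)\big).$$
Let $L\to\infty$ and then $\epsilon\to0$. Since $\sum_KT_0(K)<\infty$, we must have $\bar\mu(0)\le\alpha-2$. Hence $\mu(0)=\bar\mu(0)\le\alpha-2$, and (1) follows.

It remains to exclude $\mu(0)=0$ under either law. Suppose that it holds, and apply (17) with a small $\epsilon$. On $[-h',0]$ we then have
$$\mu_l\le\mu+Cl^{-q+\epsilon},\qquad \sum_{l\le K^2}l^{\alpha-1}\rho(l)\le CK^{2\epsilon}.$$

Take $K\le J\le K^2$ and define $R$ by $R^{\alpha-1}=K^{q/2}$. In (16), the first term is at least $J^\alpha\rho(J)$ and the last is nonnegative. We split the middle term at $o=R$. By Lemma 4, the nodes with $o<R$ contribute at most
$$(2R)^{\alpha-1}\langle o;o>J\rangle+C/R,$$
where $\langle o;o>J\rangle=\mu_J+JT(J+1)+o(1)$. By Lemmas 4 and 5, the other nodes contribute, conditionally on $\mathcal G_t$, at most
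$$C\sum_{R\le l<J}l^{\alpha-1}\rho(l)\big(\mu_{l^{\eta/4}}+l^{-\eta/4}\big)+C/R.$$
Pass to the limit and insert the preceding bounds. There is $\theta>0$, depending only on $\alpha$, such that for all small $\epsilon$,
$$\frac{\mathrm d\mu_J}{\mathrm dt}\ge J^\alpha\rho(J)-CK^{q/2}\mu_J-CK^{-\theta}\qquad\text{on }[-h',0].$$

Put $W=\sum_{J=K}^{K^2}\mu_J/J$ and take $\epsilon<\min(\theta,q/4)$. For large $K$, (17) gives
$$\frac{\mathrm dW}{\mathrm dt}\ge K^{\alpha-1}\big[T(K)-T(K^2)\big]-CK^{q/2}W-CK^{-\theta}\log K\ \ge\ cK^{-\epsilon}-CK^{q/2}W.$$
Hence $W(0)\ge cK^{-q/2-\epsilon}$. But $\mu(0)=0$ implies $W(0)\le CK^{-q+\epsilon}$, a contradiction for large $K$. ∎

*Proof of Theorem 3.* Let $1<\alpha<2$ and $r\ge2$. Apply (3) to $\psi_t(l)=\min(l,Re^{-t/2})^r$, and note that $D_i\ge o_i$. Below the cutoff, a node with $o=l$ has drift at most
$$C_r(1+n)^\alpha(l+1)^{r+\alpha-2}-l\big[l^r-(l-1)^r\big]\le-\frac r2\,l^r+C_r(1+n)^{r'}$$
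for some $r'$. This follows from Young's inequality, since $r+\alpha-2<r$. Above the cutoff there is no gain, and $\partial_t\psi=-\frac r2\psi$.

By Lemma 4, the limiting $F=\sum_l\rho_t(l)\psi_t(l)$ satisfies $\mathrm dF/\mathrm dt\le C_r-\frac r2F$. Also $F(t)\le\kappa(Re^{-t/2})^{r-1}$, so $e^{rt/2}F(t)\to0$ as $t\to-\infty$. Integrating and letting $R\to\infty$ gives $\sum_ll^r\rho_t(l)\le C_r$ for all $t$.

Next, (16) is at most
$$\langle k^\alpha;o=J\rangle+\langle nk^{\alpha-1};o\ge J\rangle-\langle n^*\rangle.$$
By Hölder's inequality and Lemma 4, the first two terms are together at most $CJ^\alpha\rho(J)+CT(J)^{(2-\alpha)/2}$. In the limit, this is bounded uniformly in time by a sequence $\epsilon_J\to0$. Thus $\mathrm d\mu_J/\mathrm dt\le\epsilon_J-\mu_J$. Integrating from $-\infty$ gives $\mu_J(0)\le\epsilon_J$, so $\mu=0$. The moments of $p$ are finite by (7). ∎

## 8. Discussion

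For multigraphs with the balanced rule $\pi=\sigma\propto k^\alpha$, two conclusions follow.

**i)** Balance alone does not make a network scale-free, since for $1<\alpha<2$ the tail is lighter than any power. For $\alpha>2$, balance does suffice, with no growth and no tuning of the density.

**ii)** The power law is then always accompanied by a condensate, and in the continuous-time stationary state the two are tied by $\gamma+\mu=\alpha$. For $2<\alpha\le3$, this places $\gamma$ in $[2,3)$ at every mean degree. The master equation misses the shift because it treats all the edges of a node as equally likely to be removed from their other end.

Several questions remain open. We have not shown that the thermodynamic limit is unique or deterministic, nor computed $\mu$ as a function of $\alpha$ and $\kappa$, nor counted the hubs. When time is measured in steps and $\kappa>2(\alpha-2)$, we have not excluded $\mu\ge\alpha-2$, in which case (1) is unproved. At $\alpha=2$, a formal flux balance suggests $\gamma=\kappa+3$, but we have no proof. Finally, forbidding multiple edges obstructs the resampling of Lemma 1 near hubs that are adjacent to almost every node, so simple graphs require a further argument.
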